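\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Min}{\operatorname{Min}}
\newcommand{\GMin}{\operatorname{GMin}}
\newcommand{\He}{\operatorname{He-PMin}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\haus}{\operatorname{haus}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
\textbf{PROPER EFFICIENCY AND LIPSCHITZ SELECTIONS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\small\textbf{Abstract:}
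We prove that, for any finite number of criteria, an efficient point of a convex vector optimization problem can be chosen as a Lipschitz function of the feasible point set. This holds although the efficient point set is not convex and does not vary continuously. A Lipschitz selection through a given point exists if and only if that point is properly efficient in the sense of Henig or, for the Pareto order, of Geoffrion. For $\ell$ criteria, a Lipschitz selection with trade-offs bounded by $K$ exists if and only if $K>\ell-1$. It can be made to commute with translations, dilations and permutations of the criteria, which gives an efficient counterpart of the Steiner point. In contrast, the minimizers of a fixed strictly monotone functional are never H\"older continuous with an exponent above $1/2$. The main tool is a form of Ekeland's principle for convex functions in which the point obtained is a Lipschitz function of the convex function.}

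\bigskip
\noindent{\small\textbf{Keywords:} Vector optimization; proper efficiency; stability; Lipschitz selection; Steiner point; scalarization}

\bigskip
\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29, 90C31, 54C65, 52A20}

\section{Introduction}

This paper deals with the choice of a solution to the vector optimization problem
\[\tag{VOP} D\mbox{--}\min_{x\in S}f(x)\]
when its data vary. Here $f$ maps $S$ into $Y=\R^\ell$, $\ell\geq2$, and the domination set $D$ is a nontrivial closed convex pointed cone. The efficient points of the feasible point set $F:=f(S)$ form the set
\[\Min(F,D):=\{y\in F\mid F\cap(y-D)\subseteq\{y\}\}.\]
We consider convex problems, that is, those for which $F+D$ is convex.

Geoffrion \cite{Geo} and Henig \cite{Hen} singled out properly efficient points by bounding trade-offs and by enlarging $D$, respectively. Weidner \cite{Wei}, continuing \cite{GW}, compared two general ways of obtaining such points: minimizing a strictly monotone functional, and passing to a larger domination set. She showed, for a fixed set $F$, how Gerstewitz functionals translate one into the other. The purpose of both is to guarantee efficiency while keeping the advantages of weak efficiency, i.e., of efficiency with respect to $\inte D$.

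One such advantage is stability. For $k\in\inte D$, the point at which a line $a+\R k$ enters $F+D$ is weakly efficient in $F+D$, and it is a Lipschitz function of $F$ in the Hausdorff metric. But it may be dominated, and it may lie outside $F$. We ask whether an \emph{efficient} point can be chosen with the same stability, and which efficient points can occur in such a choice.

Stability theory for (VOP) gives conditions for the semicontinuity of the efficient point set (Tanino \cite{Tan}), and H\"older or Lipschitz estimates at a given problem under growth conditions (Bednarczuk \cite{Bed02,Bed07}). These estimates do not produce a choice that is Lipschitz between any two perturbed problems. Lipschitz selection theorems based on the Steiner point and its relatives \cite{PY,Den,FS} concern maps with convex values. The set $\Min(F,D)$ is in general not convex, and it jumps already when a line segment $F$ is rotated. Minimizing a strongly convex, strictly monotone functional gives a choice that is locally H\"older continuous with exponent $1/2$. To our knowledge, no Lipschitz choice of Pareto optima of compact convex sets was known for $\ell\geq3$.

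Section \ref{s-pre} fixes the notation. Section \ref{s-sub} contains the main construction, a Lipschitz selection of points at which a convex function has a small subgradient. In Section \ref{s-eff}, we obtain from it Lipschitz selections of efficient points (Theorem \ref{t-retr}) and prove that their values are exactly Henig's properly efficient points (Theorem \ref{t-char}). We also show that no fixed strictly monotone functional improves on the exponent $1/2$ (Theorem \ref{t-half}). Thus a fixed larger cone and a fixed functional behave differently once $F$ varies. Section \ref{s-geo} treats Geoffrion's proper efficiency and determines the trade-off bounds that a Lipschitz selection can meet (Theorem \ref{t-steiner}).

\section{Preliminaries}\label{s-pre}

The Euclidean scalar product and norm are written $\ip{\cdot}{\cdot}$ and $|\cdot|$, and $B_E$ is the closed unit ball of a Euclidean space $E$. For linear maps, $\|\cdot\|$ is the operator norm. For a convex function $g$, we denote the conjugate by $g^*$ and the subdifferential by $\partial g$. Their elementary calculus \cite{Roc} is used freely.

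The letters $D$, $H$, $C$ stand for nontrivial closed convex pointed cones in $Y$, and $C^*:=\{w\in Y\mid\ip{w}{y}\geq0\ \forall y\in C\}$. We write $H\prec C$ iff $H\setminus\{0\}\subseteq\inte C$. A vector $w$ belongs to $\inte H^*$ iff there is some $\alpha>0$ with $\ip{w}{y}\geq\alpha|y|$ for all $y\in H$. Hence $H\prec C$ implies $C^*\setminus\{0\}\subseteq\inte H^*$.

\begin{definition}
\begin{itemize}
\item[]
\item[\rm(a)] For $A\subseteq Y$ and $k\in Y\setminus\{0\}$, the Gerstewitz functional is $\varphi_{A,k}(y):=\inf\{t\in\R\mid y\in A+tk\}$.
\item[\rm(b)] $\varphi:Y\to\R$ is strictly $D$-monotone iff $\varphi(y)<\varphi(y+u)$ for all $y\in Y$ and $u\in D\setminus\{0\}$.
\item[\rm(c)] Henig's properly efficient point set $\He(F,D)$ is the union of the sets $\Min(F,W)$ over all convex cones $W$ with $D\setminus\{0\}\subseteq\inte W$.
\end{itemize}
\end{definition}

The next lemma is standard; compare \cite{Hen}.

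\begin{lemma}\label{l-cone}
Let $U\supseteq D\setminus\{0\}$ be open with $tU=U$ for all $t>0$. Then there is a cone $C$ with $D\prec C$ and $C\setminus\{0\}\subseteq U$.
\end{lemma}

\begin{proof}
$D$ has a compact convex base $D_0$. For small $\eta>0$, the compact convex set $D_0+\eta B_Y$ lies in $U\setminus\{0\}$. Let $C$ be the cone that it generates.
\end{proof}

Consequently, $\He(F,D)=\bigcup_{D\prec C}\Min(F,C)$, and for $D\prec C$ there is always some $H$ with $D\prec H\prec C$.

\begin{definition}
$\cK$ is the family of nonempty compact convex subsets of $Y$, with the Hausdorff metric $\haus$. $\cF$ is the family of nonempty sets $F\subseteq Y$ for which $F+D$ is closed and convex, with the distance
\[d(F,F'):=\haus(F+D,F'+D)\in[0,+\infty].\]
A selection of $\Min(\cdot,W)$ on a subfamily of $\cF$ is a map $s$ with $s(F)\in\Min(F,W)$ for each member $F$ of that subfamily.
\end{definition}

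Lipschitz inequalities impose no condition on pairs at infinite distance. Since $\cK\subseteq\cF$ and $d\leq\haus$, a map that is Lipschitz for $d$ is also Lipschitz for $\haus$. If $S$ is nonempty, compact and convex, and $f,f':S\to Y$ are continuous and $D$-convex, then $f(S),f'(S)\in\cF$ and $d(f(S),f'(S))\leq\max_S|f-f'|$.

\section{Lipschitz Selection of Points with Small Subgradients}\label{s-sub}

In this section, $E$ is a Euclidean space of dimension $n\geq1$ and $B:=B_E$. Let $\Gamma$ be the set of convex functions $g:E\to\R$ for which $g-|\cdot|$ is bounded below. For $g\in\Gamma$, the conjugate $g^*$ is bounded on $B$. We put
\[\rho(g,g'):=\sup_B|g^*-(g')^*|\leq\sup_E|g-g'|\]
and
\[X(g):=\{x\in E\mid\partial g(x)\cap\inte B\neq\emptyset\}=\bigcup_{|p|<1}\partial g^*(p).\]
The set $X(g)$ is nonempty, but in general not convex.

\begin{theorem}\label{t-core}
There is a map $\sigma:\Gamma\to E$ with the following properties.
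\begin{itemize}
\item[\rm(a)] $\sigma(g)\in X(g)$ for all $g\in\Gamma$.
\item[\rm(b)] $|\sigma(g)-\sigma(g')|\leq L_n\,\rho(g,g')$ for all $g,g'\in\Gamma$, where $L_n:=(1100n^4)^{n+1}$.
\item[\rm(c)] If $g'(a+tUx)=tg(x)+\beta$ for all $x\in E$, where $a\in E$, $t>0$, $\beta\in\R$ and $U$ is orthogonal, then $\sigma(g')=a+tU\sigma(g)$.
\end{itemize}
\end{theorem}

The proof starts from an average $b(g)$ of points of $X(g)$. This average is Lipschitz in $g$, but may lie outside $X(g)$. We then construct a function $Tg$, also Lipschitz in $g$, such that $b(g)+X(Tg)$ is a subset of $X(g)$ of smaller affine dimension. After $n$ such steps, a single point remains.

For $g\in\Gamma$, define
\[\hat g(x):=\sup_{p\in B}\bigl(\ip{p}{x}-g^*(p)\bigr).\]
This function is convex and $1$-Lipschitz. Its conjugate equals $g^*$ on $B$ and $+\infty$ elsewhere. Therefore
\begin{equation}\label{e-hat}
\partial\hat g(x)\cap\inte B=\partial g(x)\cap\inte B,\qquad\min\hat g=-g^*(0).
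\end{equation}
Moreover, $\sup_E|\hat g-\hat g'|\leq\rho(g,g')$.

Put $\delta:=1/(60n^3)$, and let $\mu$ be the uniform probability measure on $\delta B$. Since $g^*$ is Lipschitz near $\delta B$, we can define a point $b=b(g)$ and a linear map $M=M(g)$ by
\[b:=\int\nabla g^*(q)\,d\mu(q),\qquad Mv:=\frac1\delta\int\ip{\nabla g^*(q)}{v}\,q\,d\mu(q).\]
Because $\int q\,d\mu(q)=0$, one may replace $\nabla g^*$ by $\nabla g^*-b$ in the second integral. Let $\lambda:=\|M\|$, and let $V(g)$ be the linear subspace parallel to the affine hull of $X(g)$. Objects that belong to a second function $g'$ carry a prime.

\begin{lemma}\label{l-mom}
\begin{itemize}
\item[]
\item[\rm(a)] $M$ is symmetric and positive semidefinite, and its range lies in $V(g)$. The point $b$ lies in the affine hull of $X(g)$.
\item[\rm(b)] $|b-b'|\leq\frac n\delta\rho(g,g')$ and $\|M-M'\|\leq\frac2\delta\rho(g,g')$.
\item[\rm(c)] $\hat g(b)-\min\hat g\leq n\delta\lambda$.
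\item[\rm(d)] If $z\in E$ and $p\in\partial\hat g(b+z)$, then $|Mp|\leq2(n\delta\lambda+|z|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform probability measure on the unit sphere. By the divergence theorem,
\[b=\frac n\delta\int g^*(\delta u)\,u\,d\nu(u),\qquad
M=\frac n\delta\int g^*(\delta u)\,uu^T\,d\nu(u)-\frac1\delta\Bigl(\int g^*\,d\mu\Bigr)I.\]
So $M$ is symmetric, and (b) follows because $n\int uu^T\,d\nu(u)=I$.

(a) Let $v$ be a unit vector, and let $\tilde q:=q-2\ip{q}{v}v$. This reflection preserves $\mu$, so
\[4\delta\ip{Mv}{v}=\int\ip{\nabla g^*(q)-\nabla g^*(\tilde q)}{q-\tilde q}\,d\mu(q)\geq0.\]
Since $\nabla g^*(q)\in X(g)$ for $\mu$-almost all $q$, the point $b$ lies in the affine hull of $X(g)$, and $\nabla g^*(q)-b\in V(g)$ almost everywhere. Thus $M$ vanishes on $V(g)^\perp$. By symmetry, its range lies in $V(g)$.

(c) Put $\omega(q):=\hat g(\nabla g^*(q))-\min\hat g\geq0$. By \eqref{e-hat},
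\[\omega(q)=\ip{q}{\nabla g^*(q)}-g^*(q)+g^*(0).\]
Jensen's inequality gives $\int g^*\,d\mu\geq g^*(0)$. Hence
\begin{equation}\label{e-omega}
\int\omega\,d\mu\leq\delta\operatorname{tr}M\leq n\delta\lambda.
\end{equation}
Jensen's inequality for $\hat g$ now yields (c).

(d) The subgradient inequality and $|p|\leq1$ imply
\[\ip{p}{\nabla g^*(q)-b}\leq\hat g(\nabla g^*(q))-\hat g(b+z)+\ip{p}{z}\leq\omega(q)+|z|.\]
The left-hand side has mean zero, so the integral of its absolute value is twice that of its positive part. With \eqref{e-omega}, we obtain
\[|Mp|\leq\int|\ip{p}{\nabla g^*-b}|\,d\mu\leq2(n\delta\lambda+|z|).\qedhere\]
\end{proof}

By (d), all subgradients near $b$ are already small in the directions in which $M$ is large. So these directions can be excluded when $b$ is corrected. Eigenvectors cannot be chosen continuously, and we therefore exclude them by means of a penalty.

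Let $\lambda=\lambda_1\geq\dots\geq\lambda_n\geq\lambda_{n+1}:=0$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $M$ with orthonormal eigenvectors $u^1,\dots,u^n$. Let $\pi_j$ be the orthogonal projection onto the span of $u^1,\dots,u^j$, and put
\begin{equation}\label{e-Mj}
M_j:=(\lambda_j-\lambda_{j+1})\pi_j=(M-\lambda_{j+1}I)_+-(M-\lambda_jI)_+.
\end{equation}
Here $(\cdot)_+$ is the positive part of a symmetric map, so $M_j$ does not depend on the choice of eigenvectors. The seminorm $N(z):=\sum_{j=1}^n|M_jz|$ satisfies
\begin{equation}\label{e-N}
N(z)\leq\lambda|z|,\qquad N(z)\leq n|Mz|.
\end{equation}
Put $P:=2nN/\lambda$ if $\lambda>0$, and $P:=0$ if $\lambda=0$. Finally, define $Tg\in\Gamma$ by
\[(Tg)(z):=6\hat g(b+z)+6P(z)+2|z|.\]
For $p\in B$, the function $Tg-\ip{p}{\cdot}$ is coercive and thus has a minimizer $z$. Comparison with the origin gives $6\hat g(b+z)+|z|\leq6\hat g(b)$. By Lemma \ref{l-mom}(c), every such minimizer satisfies
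\begin{equation}\label{e-loc}
|z|\leq6n\delta\lambda.
\end{equation}
In particular, \eqref{e-loc} holds for all $z\in X(Tg)$.

\begin{lemma}\label{l-red}
$b+X(Tg)\subseteq X(g)$, and $\dim V(Tg)\leq\max\{\dim V(g)-1,0\}$.
\end{lemma}

\begin{proof}
If $\lambda=0$, then $X(Tg)=\{0\}$ by \eqref{e-loc}. Moreover, $b$ minimizes $\hat g$ by Lemma \ref{l-mom}(c), so $b\in X(g)$ by \eqref{e-hat}.

Assume now $\lambda>0$ and $z\in X(Tg)$. By the sum rule, there are $p\in\partial\hat g(b+z)$ and $\tilde p\in\partial P(z)$ with $|p+\tilde p|<\frac12$. Since $P$ is a seminorm, \eqref{e-N}, Lemma \ref{l-mom}(d) and \eqref{e-loc} give
\[|\ip{\tilde p}{p}|\leq P(p)\leq\frac{2n^2}{\lambda}|Mp|\leq\frac{2n^2}{\lambda}\cdot14n\delta\lambda=\frac{28}{60}.\]
As $|p|\leq1$, it follows that
\[|p|^2=\ip{p+\tilde p}{p}-\ip{\tilde p}{p}\leq\frac12+\frac{28}{60}<1.\]
Thus $b+z\in X(g)$ by \eqref{e-hat}. By Lemma \ref{l-mom}(a), this also implies $z\in V(g)$.

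Choose $j$ with $\lambda_j-\lambda_{j+1}\geq\lambda/n$, and put $\bar z:=z-\pi_jz$. We have $\pi_j\bar z=0$ and $|\pi_i\bar z|\leq|\pi_iz|$ for all $i$. Hence $P(\bar z)\leq P(z)-2|\pi_jz|$. Furthermore, $|\bar z|\leq|z|$ and $\hat g(b+\bar z)\leq\hat g(b+z)+|\pi_jz|$. Together,
\[(Tg)(\bar z)\leq(Tg)(z)-6|\pi_jz|.\]
On the other hand, $z\in X(Tg)$ implies $(Tg)(\bar z)\geq(Tg)(z)-|\pi_jz|$. Therefore $\pi_jz=0$, and in particular $z\perp u^1$.

We have shown $X(Tg)\subseteq V(g)\cap\{u^1\}^\perp$. Since $u^1=Mu^1/\lambda\in V(g)$, this subspace has dimension $\dim V(g)-1$.
\end{proof}

The factor $1/\lambda$ makes $P$ unstable when $\lambda$ is small. This is offset by the factor $\lambda$ in \eqref{e-loc}.

\begin{lemma}\label{l-lip}
$\rho(Tg,Tg')\leq1100n^4\rho(g,g')$ for all $g,g'\in\Gamma$.
\end{lemma}

\begin{proof}
Put $\varepsilon:=\rho(g,g')$. Fix $p\in B$ and a minimizer $z$ of $Tg-\ip{p}{\cdot}$. Then
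\begin{align*}
(Tg)^*(p)-(Tg')^*(p)&\leq(Tg')(z)-(Tg)(z)\\
&\leq6(\varepsilon+|b-b'|)+6(P'(z)-P(z)).
\end{align*}
We claim that $P'(z)-P(z)\leq120n^4\varepsilon$. If $\lambda=0$, then $z=0$. If $\lambda'=0$, then $P'=0$. So we may assume $\lambda,\lambda'>0$.

By Weyl's inequality, $|\lambda_j-\lambda_j'|\leq\|M-M'\|$ for all $j$. The map $(\cdot)_+$ is nonexpansive in the Frobenius norm, since it is the metric projection onto the positive semidefinite cone. Hence \eqref{e-Mj} gives $\|M_j-M_j'\|\leq4\sqrt n\,\|M-M'\|$. Using \eqref{e-N}, Lemma \ref{l-mom}(b) and \eqref{e-loc}, we get
\begin{align*}
P'(z)-P(z)&=\frac{2n}{\lambda}\Bigl(N'(z)-N(z)+(\lambda-\lambda')\frac{N'(z)}{\lambda'}\Bigr)\\
&\leq\frac{2n}{\lambda}(4n^{3/2}+1)\|M-M'\|\,|z|\\
&\leq\frac{2n}{\lambda}\cdot5n^2\cdot\frac{2\varepsilon}{\delta}\cdot6n\delta\lambda=120n^4\varepsilon.
\end{align*}
This proves the claim. Since $|b-b'|\leq60n^4\varepsilon$, we arrive at
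\[(Tg)^*(p)-(Tg')^*(p)\leq(6+360n^4+720n^4)\varepsilon\leq1100n^4\varepsilon.\]
Exchanging $g$ and $g'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-core}]
Define
\[\sigma(g):=\sum_{i=0}^nb(T^ig).\]

(a) By Lemma \ref{l-red}, $X(T^ng)$ is a singleton. By Lemma \ref{l-mom}(a), its element is $b(T^ng)$. Applying the inclusion in Lemma \ref{l-red} $n$ times gives $\sigma(g)\in X(g)$.

(b) By Lemmas \ref{l-mom}(b) and \ref{l-lip}, $\sigma$ is Lipschitz with the constant
\[60n^4\sum_{i=0}^n(1100n^4)^i\leq L_n.\]

(c) We have $(g')^*(Up)=tg^*(p)+\ip{a}{Up}-\beta$. Hence $b'=a+tUb$, $M'=tUMU^{-1}$, $P'(Uz)=P(z)$ and $\hat g'(a+tUx)=t\hat g(x)+\beta$. It follows that $(Tg')(tUz)=t(Tg)(z)+6\beta$. This is a relation of the same form with $a=0$. By induction, $b(T^ig')=tUb(T^ig)$ for all $i\geq1$, and summation gives (c).
\end{proof}

\begin{corollary}\label{c-eke}
Let $A\subseteq E$ be nonempty, compact and convex, and let $r>0$. Consider the convex functions $g:E\to\R$ for which $g-\ip{p}{\cdot}$ is bounded below for some $p\in A$. To each of them one can assign a point $e(g)\in E$ such that
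\begin{itemize}
\item[\rm(a)] $\partial g(e(g))\cap(A+3r\inte B)\neq\emptyset$,
\item[\rm(b)] $g(e(g))-\ip{p}{e(g)}+r|e(g)|\leq g(0)$ for all $p\in A$,
\item[\rm(c)] $|e(g)-e(g')|\leq\frac{L_n}{r}\sup_E|g-g'|$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $h(z):=\frac1r\bigl(g(z)+\max_{p\in A}\ip{-p}{z}\bigr)+2|z|$ belongs to $\Gamma$. Put $e(g):=\sigma(h)$. Then (c) follows from Theorem \ref{t-core}(b). Since $e(g)\in X(h)$, the sum rule gives (a), and the inequality $h(0)\geq h(e(g))-|e(g)|$ gives (b).
\end{proof}

\begin{remark}
For $A=\{0\}$, parts (a) and (b) are, up to the factor $3$, the conclusions of Br{\o}ndsted and Rockafellar \cite{BR} and of Ekeland \cite{Eke}. The new part is (c). A version of Ekeland's principle with continuous dependence on a parameter is due to Georgiev \cite{Ggv}. Sets of $\varepsilon$-minimizers are Lipschitz stable \cite{AW}, but an $\varepsilon$-minimizer need not have any small subgradient. The average $b(g)$ and its estimate by the divergence theorem come from the theory of the Steiner point; see the generalized Steiner points of Dentcheva \cite{Den} and the functional Steiner point of Sellke \cite{Sel}. What we add is the reduction $T$.
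\end{remark}

\section{Selections of the Efficient Point Set and Proper Efficiency}\label{s-eff}

Assume $D\subseteq H$ and $k\in\inte H$ with $|k|=1$. Put $E:=\{k\}^\perp$, $n:=\ell-1$ and
\[Q:=\{p\in E\mid k-p\in H^*\},\qquad c:=\max_{p\in Q}|k-p|.\]
The set $k-Q$ is a compact base of $H^*$. If $p\in\inte Q$, with the interior taken in $E$, then $k-p\in\inte H^*$. Since $\ip{k-p}{k}=1$ for $p\in E$, we have
\begin{equation}\label{e-ger}
\varphi_{x-H,k}(y)=\max_{p\in Q}\ip{k-p}{y-x}\qquad\forall x,y\in Y.
\end{equation}
Let $F\in\cF$ be such that $\ip{w}{\cdot}$ is bounded below on $F$ for some $w\in H^*\setminus\{0\}$. We consider the optimal value of this scalarization as a function of the reference point $x\in Y$:
\[v_F(x):=\inf_{y\in F}\varphi_{x-H,k}(y)=\inf\{t\in\R\mid x+tk\in F+H\}.\]
We also put $\psi_F(x):=x+v_F(x)k$.

\begin{lemma}\label{l-val}
Let $F,F'$ be sets as above.
\begin{itemize}
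\item[\rm(a)] $v_F$ is finite-valued and convex, and
\[|v_F(x)-v_{F'}(x')|\leq c\,(d(F,F')+|x-x'|)\qquad\forall x,x'\in Y.\]
\item[\rm(b)] Suppose that $p\in\inte Q$ and $v_F(x+z)\geq v_F(x)+\ip{p}{z}$ for all $z\in E$. Then $\psi_F(x)$ belongs to $F$ and minimizes $\ip{k-p}{\cdot}$ on $F$. In particular, $\psi_F(x)\in\Min(F,H)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The set $F+H=(F+D)+H$ is convex, so $v_F=v_{F+D}$ is convex. Finiteness and the estimate follow from \eqref{e-ger}.

(b) Put $y:=\psi_F(x)$ and $w:=k-p\in\inte H^*$. Each $y'\in F$ can be written as $x+z+tk$ with $z\in E$ and $t\geq v_F(x+z)$. Therefore
\begin{equation}\label{e-supp}
\ip{w}{y'-y}=t-v_F(x)-\ip{p}{z}\geq0.
\end{equation}
By the definition of $v_F$, we have $y=\lim(y^m+h^m)$ with $y^m\in F$ and $h^m\in H$. From \eqref{e-supp} we get $\ip{w}{h^m}\to0$, hence $h^m\to0$. Thus $y\in\cl F\subseteq F+D$, say $y=y'+u$ with $y'\in F$ and $u\in D$. Now \eqref{e-supp} gives $\ip{w}{u}\leq0$, so $u=0$ and $y\in F$. The other assertions follow from \eqref{e-supp} and $w\in\inte H^*$.
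\end{proof}

For $D\prec C$, let $\cF_C$ consist of those $F\in\cF$ on which $\ip{w}{\cdot}$ is bounded below for some $w\in C^*\setminus\{0\}$. This family contains $\cK$. With each of its members, it contains all sets in $\cF$ at finite distance from that member. It also contains each $F\in\cF$ that has a point $y\in\Min(F,C)$, as one sees by separating $F+D$ from $y-\inte C$. Membership in $\cF_C$ plays the role of the existence condition (Sp-ex) in \cite{Wei}.

\begin{theorem}\label{t-retr}
Assume $D\prec H\prec C$. There are a map $R:\cF_C\times Y\to Y$ and a constant $L$ such that, for all $F,F'\in\cF_C$ and $a,a'\in Y$:
\begin{itemize}
\item[\rm(a)] $R(F,a)\in\Min(F,H)\subseteq\He(F,D)$.
\item[\rm(b)] If $a\in F+H$, then $R(F,a)\in a-C$. In particular, $R(F,a)=a$ for each $a\in\Min(F,C)$.
\item[\rm(c)] $|R(F,a)-R(F',a')|\leq L\,(d(F,F')+|a-a'|)$.
\end{itemize}
\end{theorem}

\begin{proof}
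Put $A:=\{p\in E\mid k-p\in C^*\}$. Then $k-A$ is a compact base of $C^*$, and $A\subseteq\inte Q$ because $H\prec C$. Choose $r>0$ with $A+3rB_E\subseteq Q$.

For $F\in\cF_C$ and $a\in Y$, define $g_{F,a}(z):=v_F(a+z)$ for $z\in E$. There is some $p\in A$ for which $\ip{k-p}{\cdot}$ is bounded below on $F$. By \eqref{e-ger}, $g_{F,a}-\ip{p}{\cdot}$ is then bounded below. So Corollary \ref{c-eke} applies, and we set
\[z:=e(g_{F,a}),\qquad R(F,a):=\psi_F(a+z).\]

(a) follows from Corollary \ref{c-eke}(a) and Lemma \ref{l-val}(b).

(b) By Corollary \ref{c-eke}(b), we have for all $p\in A$
\[\ip{k-p}{R(F,a)-\psi_F(a)}=v_F(a+z)-v_F(a)-\ip{p}{z}\leq0.\]
Hence $R(F,a)\in\psi_F(a)-C$. If $a\in F+H$, then $v_F(a)\leq0$, and thus $\psi_F(a)\in a-C$. If $a\in\Min(F,C)$, we obtain $R(F,a)\in F\cap(a-C)=\{a\}$.

(c) Put $\varepsilon:=d(F,F')+|a-a'|$ and $z':=e(g_{F',a'})$. Lemma \ref{l-val}(a) gives $\sup_E|g_{F,a}-g_{F',a'}|\leq c\varepsilon$, so $|z-z'|\leq cL_n\varepsilon/r$. A second application of Lemma \ref{l-val}(a) yields (c) with $L:=(1+c)(1+cL_n/r)$.
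\end{proof}

We can now characterize proper efficiency by stability alone.

\begin{theorem}\label{t-char}
Let $F_0\in\cF$, $y^0\in F_0$ and $\cF_0:=\{F\in\cF\mid d(F,F_0)<\infty\}$. The following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] $y^0\in\He(F_0,D)$.
\item[\rm(b)] For some $H$ with $D\prec H$, there is a Lipschitz selection $s$ of $\Min(\cdot,H)$ on $\cF_0$ with $s(F_0)=y^0$.
\item[\rm(c)] There is a Lipschitz selection $s$ of $\Min(\cdot,D)$ on $\cF_0$ with $s(F_0)=y^0$.
\item[\rm(d)] There is some $L$ such that $\dist(y^0,\Min(F,D))\leq L\,d(F,F_0)$ for all $F\in\cF_0$ sufficiently close to $F_0$.
\end{itemize}
If $F_0\in\cK$, the equivalence also holds with $(\cK,\haus)$ in place of $(\cF_0,d)$.
\end{theorem}

\begin{proof}
Assume (a). By Lemma \ref{l-cone}, there are cones $D\prec H\prec C$ with $y^0\in\Min(F_0,C)$. Then $\cF_0\cup\cK\subseteq\cF_C$, and $s(F):=R(F,y^0)$ satisfies (b). The implications from (b) to (c) and from (c) to (d) are immediate.

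Assume that (a) fails. Put $G:=F_0+D$, or $G:=F_0$ in the version for $\cK$. Let $W$ be the closure of the convex cone generated by $G-y^0$. If $W\cap(-D)=\{0\}$, then Lemma \ref{l-cone} with $U:=Y\setminus(-W)$ would give (a). So there is some $u\in D\setminus\{0\}$ with $-u\in W$. For $t>0$, define
\[G_t:=\cl\conv\bigl(G\cup(y^0+(W\cap tB_Y))\bigr)\subseteq y^0+W.\]
In the first version, the closed convex set $G_t$ contains $y^0+D$, so $G_t+D=G_t$ and $G_t\in\cF$. In the second version, $G_t\in\cK$. By the convexity of $G$,
\[\haus(G_t,G)\leq t\max_{v\in W\cap B_Y}\dist\bigl(v,t^{-1}(G-y^0)\bigr).\]
For each $v\in W$, the distance on the right decreases to $0$ as $t\downarrow0$. Dini's theorem gives $\haus(G_t,G)=o(t)$.

If $y\in G_t$ and $|y-y^0|<t$, then $y-\eta u\in y^0+(W\cap tB_Y)\subseteq G_t$ for small $\eta>0$, so $y$ is not efficient. Thus $\dist(y^0,\Min(G_t,D))\geq t$, and (d) fails.
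\end{proof}

Sufficient conditions for pointwise estimates of type (d) are known, also in normed spaces; see \cite{Bed07}. The main content of Theorem \ref{t-char} is the passage to (b), where one constant serves for every pair of sets.

A selection can also be prescribed at more than one set.

\begin{corollary}
Assume $D\prec H\prec C$. Let $\Omega$ be a metric space and $t\mapsto F_t\in\cF$ a Lipschitz map on $\Omega$. Let $y$ be a Lipschitz map on a nonempty subset of $\Omega$ with $y(t)\in\Min(F_t,C)$. Then $y$ has a Lipschitz extension to $\Omega$ with $y(t)\in\Min(F_t,H)$ for all $t\in\Omega$.
\end{corollary}

\begin{proof}
One of the sets $F_t$ belongs to $\cF_C$, and hence all do. Extend the coordinates of $y$ by McShane's formula to a Lipschitz map $a:\Omega\to Y$. Then $t\mapsto R(F_t,a(t))$ is the required extension.
\end{proof}

The selections above take their values in the efficient point set for one fixed larger cone. We now show that one fixed functional cannot take the place of this cone. The functional is not assumed to be convex or continuous, and its minimizers need not be unique.

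\begin{theorem}\label{t-half}
Let $\varphi:Y\to\R$ be strictly $D$-monotone, and let $s:\cK\to Y$ satisfy $s(F)\in\operatorname{argmin}_F\varphi$ for all $F\in\cK$. Then $s$ is not locally H\"older continuous with any exponent $\alpha>1/2$.
\end{theorem}

\begin{proof}
We may assume that $s$ is continuous. Take $u\in D\setminus\{0\}$ and a two-dimensional subspace $\Pi$ containing $u$. Among three affinely independent points of $\Pi$, let $\bar y$ have the largest value of $\varphi$. Put $W:=\{y\in\Pi\mid\varphi(y)\leq\varphi(\bar y)\}$, and let $U$ be the interior of $\conv W$ in $\Pi$. Then $U\neq\emptyset$ and $W\subseteq\cl U$.

We first show $U\subseteq W$. Suppose $y\in U\setminus W$. There are finitely many points $y^i\in W$ and some $\gamma>0$ with $\max_i\ip{y^i-y}{v}\geq\gamma|v|$ for all $v\in\Pi$. For $t>0$, the continuous map $a\mapsto y+a-s(a+tB_\Pi)$ sends $y+tB_\Pi$ into itself. By Brouwer's theorem, there is some $a\in\Pi$ with $s(a+tB_\Pi)=y$. Since $\varphi(y^i)<\varphi(y)$, we get
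\[|y^i-a|>t\geq|y-a|\qquad\mbox{for all }i.\]
Squaring gives $2\ip{y^i-y}{a-y}<|y^i-y|^2$, so $|a-y|\leq\max_i|y^i-y|^2/(2\gamma)$. This bound does not depend on $t$, which contradicts $|y^i-a|>t$ for large $t$.

Hence $U\subseteq W\subseteq\cl U$. Since $\bar y+u\notin W$, we have $U\neq\Pi$. Moreover,
\begin{equation}\label{e-seg}
s(J)\in J\cap\cl U\quad\mbox{for each segment }J\subseteq\Pi\mbox{ that meets }U.
\end{equation}

Choose Cartesian coordinates $(x,t)$ in $\Pi$ such that the origin lies in $U$ and the positive $t$-axis meets the boundary of $U$. Choose $\beta>0$ with $[0,\beta]^2\subseteq U$. A supporting line at that boundary point is not vertical. So $\chi(x):=\sup\{t\mid(x,t)\in U\}$ is finite and concave near $[0,\beta]$. For $x\in[0,\beta]$, we have $\chi(x)\geq\beta$; the point $(x,t)$ lies in $U$ if $0\leq t<\chi(x)$, and outside $\cl U$ if $t>\chi(x)$.

Let $\chi'$ be the right derivative and $\theta:=\chi'(0)-\chi'(\beta)$. Divide $[0,\beta]$ into $m$ equal intervals. On one of them, say $[x_0,x_1]$, the derivative decreases by at most $\theta/m$. The affine function $\tau(x):=\chi(x_0)+\chi'(x_0)(x-x_0)$ then satisfies
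\[0\leq\tau-\chi<\eta:=(\theta+1)\beta/m^2\quad\mbox{on }[x_0,x_1].\]
Let $J_m$ be the segment from $(x_0,\tau(x_0)-\eta)$ to $(x_1,\tau(x_1)+3\eta)$. Let $J_m'$ be the segment from $(x_0,\tau(x_0)+3\eta)$ to $(x_1,\tau(x_1)-\eta)$. For large $m$, each has an endpoint in $U$. By \eqref{e-seg}, the first coordinate of $s(J_m)$ lies in the first quarter of $[x_0,x_1]$, and that of $s(J_m')$ lies in the last quarter. Thus
\[|s(J_m)-s(J_m')|\geq\frac{\beta}{2m},\qquad\haus(J_m,J_m')\leq\frac{4(\theta+1)\beta}{m^2}.\]
Along a subsequence, both segments converge to the same singleton. In no neighborhood of this singleton is $s$ H\"older continuous with an exponent $\alpha>1/2$.
\end{proof}

For $D=\R^\ell_+$, the exponent $1/2$ is attained by $\varphi(y):=\sum_i\exp(y_i)$, since this functional is Lipschitz and strongly convex on bounded sets.

The convexity of $F+D$ cannot be omitted from Theorems \ref{t-retr} and \ref{t-char}.

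\begin{example}
Let $D=\R^2_+$ and $F_t:=\{0,(\cos t,\sin t)^T\}$ for $t\in[\pi/4,5\pi/4]$. All efficient points of these sets are properly efficient. A selection of efficient points must choose the origin at $t=\pi/4$ and the other point at $t=5\pi/4$. So it cannot be continuous.
\end{example}

\section{Selections and Proper Efficiency according to Geoffrion}\label{s-geo}

In this section, $D=\R^\ell_+$. Following \cite{Wei}, we put for $K>0$
\[D^K:=\bigcup_{i=1}^\ell\{y\in\R^\ell\mid y_i>0,\ y_i+Ky_j>0\quad\forall j\neq i\}.\]
Then $y^0\in\Min(F,D^K)$ means that $y^0\in F$ has trade-offs bounded by $K$: whenever $y\in F$ and $y_i<y^0_i$, there is some $j\neq i$ with $y^0_i-y_i\leq K(y_j-y^0_j)$. Geoffrion's properly efficient point set is $\GMin(F):=\bigcup_{K>0}\Min(F,D^K)$.

We use two facts from \cite[Section 4]{Wei}. First, $\GMin(F)=\He(F,\R^\ell_+)$, which goes back to Benson and Henig. Second, each $H$ with $\R^\ell_+\prec H$ contains some $D^K$. With these, Theorem \ref{t-char} takes the following form.

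\begin{corollary}
For $F_0\in\cK$ and $y^0\in F_0$, the following conditions are equivalent.
\begin{itemize}
\item[\rm(a)] $y^0\in\GMin(F_0)$.
\item[\rm(b)] $y^0=s(F_0)$ for some Lipschitz selection $s$ of $\Min(\cdot,\R^\ell_+)$ on $\cK$.
\item[\rm(c)] $y^0=s(F_0)$ for some $K>0$ and some Lipschitz selection $s$ of $\Min(\cdot,D^K)$ on $\cK$.
\end{itemize}
\end{corollary}

If no value is prescribed, the selection can be made symmetric, and the admissible constants $K$ can be determined exactly. Let $\cF_b\supseteq\cK$ consist of those $F\in\cF$ that lie in $u+\R^\ell_+$ for some $u\in\R^\ell$.

\begin{theorem}\label{t-steiner}
\begin{itemize}
\item[]
\item[\rm(a)] If $K>\ell-1$, there is a Lipschitz selection $s$ of $\Min(\cdot,D^K)$ on $\cF_b$ such that
\[s(a+tUF)=a+tUs(F)\]
for all $F\in\cF_b$, $a\in\R^\ell$, $t>0$ and all permutation matrices $U$.
\item[\rm(b)] If $0<K\leq\ell-1$, then $\Min(\cdot,D^K)$ has no continuous selection on $\cK$.
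\end{itemize}
\end{theorem}

\begin{proof}
Put $\mathbf 1:=(1,\dots,1)^T$. We use the notation of Lemma \ref{l-val} with $H:=\R^\ell_+$ and $k:=\mathbf 1/\sqrt\ell$, so that $c=\sqrt\ell$.

(a) Let $r:=\frac1{\sqrt\ell}-\frac{\sqrt\ell}{K+1}>0$. For $p\in rB_E$, the vector $w:=k-p$ satisfies
\begin{equation}\label{e-w}
\sum_{j=1}^\ell w_j=\sqrt\ell,\qquad(K+1)w_i\geq\sqrt\ell\quad\forall i\in\{1,\dots,\ell\}.
\end{equation}
In particular, $rB_E\subseteq Q$. If $F\subseteq u+\R^\ell_+$, then \eqref{e-ger} gives $v_F(z)\geq r|z|-c|u|$ for all $z\in E$. Hence the restriction $g_F$ of $v_F/r$ to $E$ belongs to $\Gamma$. Define
\[s(F):=\psi_F(\sigma(g_F)).\]
By Theorem \ref{t-core} and Lemma \ref{l-val}, $s$ is Lipschitz with the constant $(1+c)(1+cL_n/r)$. Moreover, $s(F)$ belongs to $F$ and minimizes $\ip{w}{\cdot}$ on $F$ for some $w$ that satisfies \eqref{e-w}. If $y\in D^K$ and $i$ is a corresponding index, then
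\[\ip{w}{y}>y_i\Bigl(w_i-\frac{\sqrt\ell-w_i}{K}\Bigr)\geq0.\]
Thus $s(F)\in\Min(F,D^K)$.

Let $F':=a+tUF$, and write $a=\bar a+\beta k$ with $\bar a\in E$. The matrix $U$ preserves $H$, $k$ and $E$. So $v_{F'}(\bar a+tUz)=tv_F(z)+\beta$ for all $z\in E$. Theorem \ref{t-core}(c) gives $\sigma(g_{F'})=\bar a+tU\sigma(g_F)$, and therefore $s(F')=a+tUs(F)$.

(b) Let $J$ be a segment, $F:=J+B_Y$ and $y\in\Min(F,D^K)$. Then $y$ is a boundary point of $F$. Hence $y=y'-w$, where $y'$ is the point of $J$ nearest to $y$, $|w|=1$, and $y'$ minimizes $\ip{w}{\cdot}$ on $J$.

If $\ip{w}{v}<0$ for some $v\in D^K$, then $y-tv\in y'+B_Y\subseteq F$ for small $t>0$, a contradiction. So $\ip{w}{\cdot}\geq0$ on $\cl D^K$. This set contains the coordinate unit vectors $e^i$ and the vectors $(K+1)e^i-\mathbf 1$. Therefore
\[(K+1)w_i\geq\sum_{j=1}^\ell w_j>0\qquad\forall i\in\{1,\dots,\ell\}.\]
Summation gives $K+1\geq\ell$, and equality forces $w=k$.

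For $K<\ell-1$, the set $\Min(F,D^K)$ is thus empty. For $K=\ell-1$, take a unit vector $v\in E$ and let $J$ have the endpoints $\pm(v+\eta k)$. A selection must choose $-(v+\eta k)-k$ for $\eta>0$ and $(v+\eta k)-k$ for $\eta<0$. So it is discontinuous at $\eta=0$.
\end{proof}

The next example shows why averaging alone, as in the classical Steiner point, does not prove part (a).

\begin{example}
Let $F:=\{y\in\R^3\mid y_1^2+y_2^2\leq1,\ y_3=0\}$. Its efficient points form a quarter circle. The point $b(g_F)$ is the projection onto $E$ of an average $\bar y$ of distinct points of this arc, and $\bar y$ lies in the relative interior of $F$. Since $v_F(\bar y)=0$, we get $\psi_F(b(g_F))=\bar y$. This point is weakly efficient, but not efficient.
\end{example}

\begin{remark}
The proof of Theorem \ref{t-steiner}(a) gives a Lipschitz constant of at most $\ell^{O(\ell)}\frac{K+1}{K+1-\ell}$. Some growth in $\ell$ is unavoidable: by \cite{PY}, every map that assigns to each nonempty compact convex subset of $\R^\ell$ one of its points has a Lipschitz constant of order at least $\sqrt\ell$. We do not know whether efficient points can be selected with a constant that is polynomial in $\ell$.
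\end{remark}

\end{document}
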